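# Polynomial-Time Knowledge in Closed Authentication Protocols: An Exact Characterization from Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic logics for security replace a real cipher by an ideal one, hoping that what an unbounded agent knows in the ideal protocol is what a polynomial-time agent knows in the real one. We determine what polynomial-time principals and an eavesdropper know under active attack, in a logic with negation, nested knowledge, common knowledge, and past time. The result applies to *closed* protocols. These are bounded shared-key protocols with tagged plaintexts, no key cycles, and no corrupted principals, in which keys and nonces travel only under encryption and the adversary has one known-plaintext ciphertext under each. We assume indistinguishability obfuscation, non-interactive witness-indistinguishable proofs, and the hardness of discrete logarithms. Then, for every secure deterministic cipher that binds its key, the real protocol satisfies exactly the same formulas as an explicit finite system: the Dolev-Yao system in which the adversary can also prove *disjunctions* about the ciphertexts it holds. The logic is therefore decidable and the same for all such ciphers. It agrees with ordinary symbolic analysis on the validity of positive formulas, but it is not the logic of the ideal cipher. A formula about a one-message protocol is valid for a random encryption function and fails for every such cipher.

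## 1 Introduction

Ever since BAN logic [7], the goals of authentication have been stated in terms of what principals know or believe. Making sense of such statements requires some way of keeping a possible-worlds reasoner from breaking the cipher. Halpern, van der Meyden, and Pucella [18] (HMP from now on) do this by letting the encryption function vary from run to run. An agent with unlimited computing power then cannot decrypt, because it does not know which function is in use. They observe that a randomly chosen function fits this scheme, and they leave open how to account for what a real adversary can compute. Pucella's survey [26] likewise identifies polynomial-time models as a main obstacle for the epistemic approach.

Does the idealization give the right answers? For properties of individual traces, computational soundness theorems say that it does [23]. But what an agent knows depends on every string the adversary could have sent it, including strings that the protocol ignores.

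Suppose that Alice shares a key with Bob. She either stays silent or sends him an encrypted vote. If the cipher is ideal, the adversary cannot convince Bob that Alice voted without letting him find out how she voted. Any convincing evidence depends on her ciphertext, and Bob can tell which ciphertext it depends on. With a real cipher, the adversary can commit to the ciphertext and send Bob an obfuscated program. When Bob runs the program on his key, it outputs a proof that the commitment contains one of the two valid ballots. Bob now knows that Alice voted, and does not know how. The adversary has proved a disjunction about a message that it cannot read.

In this paper, we show that for closed protocols this is the *only* discrepancy with Dolev-Yao reasoning. We first define polynomial-time knowledge, with negligible error and against all efficient adversaries. It is ordinary S5 knowledge in a system whose runs are ultrafilters of efficiently decidable events. We then prove the following, assuming obfuscation, non-interactive witness-indistinguishable proofs, and hard discrete logarithms, for every deterministic authenticated cipher that binds its key.

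- For every closed protocol, polynomial-time knowledge coincides with knowledge in a finite symbolic system with disjunctive evidence (Theorem 2). This holds for all formulas of knowledge, common knowledge, and past time, at any depth.
- For closed protocols, a positive formula, such as "when $A$ finishes, $A$ knows that $B$ knows that the key came from the server", is valid for the real protocol exactly if it is valid symbolically (Corollary 9).
- No such cipher has the logic of the ideal cipher (Theorem 10).

Closed protocols allow session keys, nonces, and nested encryption. They include tagged, bounded versions of Kerberos, the Wide-Mouthed Frog protocol, and the Andrew RPC handshake. They do not include protocols, such as Needham-Schroeder, that encrypt a nonce received in the clear. The agents whose knowledge we describe are the honest principals and an eavesdropper. To our knowledge, no exact computational characterization of nested knowledge under active attack was previously available for such protocols.

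## 2 A Logic for Polynomial-Time Knowledge

### 2.1 Syntax

We fix a finite, linearly ordered set of *names*, which serve as keys and nonces. A *ciphertext term* has the form $t=\{\ell,t_1,\dots,t_a\}_k$. Here $k=\mathit{key}(t)$ is a name, the *components* $t_1,\dots,t_a$ are names or ciphertext terms, and the *label* $\ell$ is a natural number. Labels carry data such as identities, timestamps, and votes. The *shape* of a term is what remains when its labels and names are erased.

A protocol uses a finite set $\mathcal T$ of ciphertext terms, which contains the ciphertext components of its members. We require three properties.

- *Tagging.* Distinct terms with the same key have distinct labels.
- *No key cycles.* Every name that is a component of $t$, at any depth, precedes $\mathit{key}(t)$.
- *Known plaintext.* $\mathcal T$ contains $\{0\}_k$ for each name $k$. The adversary starts with the set $S_0$ of these terms.

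For a set $I$ of names and $S\subseteq\mathcal T$, let $\mathit{an}(I,S)$ be the least set $X\supseteq I$ such that, if $t\in S\cup X$ is a ciphertext term and $\mathit{key}(t)\in X$, then $t$ and its components are in $X$. This is the usual Dolev-Yao analysis [13]. A *message* is a term of $\mathcal T$ or one of finitely many constants. The constant $\mathit{nil}$ represents silence.

A *closed protocol* has honest agents $1,\dots,n$, each with an initial set $I_i$ of names, and lasts $N$ rounds. Write $A_i$ for the set of ciphertext terms that $i$ has accepted so far. Round $m$ has two steps.

1. Each honest agent $i$ tosses a fixed number of fair coins and sends a message determined by its history. The message is a constant, or a ciphertext term that belongs to $\mathit{an}(I_i,A_i)$ or can be built from it by encryption. Let $S_m$ consist of $S_0$ and the ciphertext terms sent in rounds $1,\dots,m$.
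2. The adversary makes each honest agent $i$ accept one message. This may be any constant, or any $t\in S_m$ such that $t\in\mathit{an}(I_i,A_i\cup\{t\})$.

A *symbolic run* $r$ is a sequence of coin tosses and accepted messages that obeys these rules. The set $R$ of symbolic runs is finite. The *history* $h_i(r,m)$ of an honest agent consists of its coins and accepted messages through round $m$.

There is also an eavesdropper, agent $0$, with $I_0=\emptyset$. Her history gives, for each round so far and each sender, the constant or the shape of the term sent. It also records which transmissions were equal.

Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_i\varphi \mid C_G\varphi \mid \ominus\varphi \mid \boxminus\varphi .$$
Here $C_G$ is common knowledge in the group $G$, $\ominus$ is "at the previous time, if any", and $\boxminus$ is "at all times so far". A primitive proposition $p$ is an arbitrary set of pairs $(r,m)$. Thus any knowledge-free statement about the past or future of the symbolic run counts as primitive.

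### 2.2 Semantics

A *system* is a set of runs. Each run $\omega$ has an underlying symbolic run $r(\omega)$, and gives each agent a local state at each time $m\in\{0,\dots,N\}$. We write $\omega\sim_{i,m}\omega'$ if $i$ has the same local state in both runs at time $m$.

Satisfaction is standard [14]. The proposition $p$ holds at $(\omega,m)$ if $(r(\omega),m)\in p$. The formula $K_i\varphi$ holds if $\varphi$ holds at $(\omega',m)$ whenever $\omega'\sim_{i,m}\omega$. The operator $C_G$ uses the transitive closure of the union of the relations $\sim_{i,m}$ for $i\in G$. A formula is *valid* if it holds at all points. The *symbolic system* $\mathcal I^{\rm sym}$ has runs $R$, with histories as local states.

We now describe the real protocol. Throughout, *efficient* means polynomial time with polynomial advice depending on the security parameter $\kappa$. A function is *superpolynomial* if it eventually exceeds every polynomial.

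A *cipher* is a pair of deterministic polynomial-time algorithms with $\kappa$-bit keys such that $\mathrm{Dec}_k(y)=x$ iff $\mathrm{Enc}_k(x)=y$. If there is no such $x$, then $\mathrm{Dec}_k(y)=\bot$. The length of $\mathrm{Enc}_k(x)$ is at least $\kappa$ and depends only on $\kappa$ and $|x|$. We consider two properties.

- The cipher is *secure* if it is a deterministic authenticated encryption scheme [27]. That is, for random $k$, no efficient algorithm distinguishes the oracles $(\mathrm{Enc}_k,\mathrm{Dec}_k)$ from a pair that returns uniform strings of the same length and $\bot$, respectively. The algorithm may not repeat an encryption query or ask to decrypt an answer.
- The cipher is *binding* if, for all but a negligible fraction of keys $k$, no other key gives the same encryption of $0^\kappa$.

Binding is weaker than HMP's assumption that encryption is unique. Secure binding ciphers exist if one-way permutations do. The Blum-Micali-Yao generator stretches $k$ to a pseudorandom string whose first part determines $k$. That part can serve as the encryption of $0^\kappa$, while the rest keys a scheme of [27].

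A random *valuation* assigns an independent uniform $\kappa$-bit string $[k]$ to each name. It extends to terms by
$$[\{\ell,t_1,\dots,t_a\}_k]=\mathrm{Enc}_{[k]}(\ell\,\|\,[t_1]\,\|\cdots\|\,[t_a]),$$
with $\ell$ written in $\kappa$ bits. Constants represent themselves and are marked as such. We write $[S]$ for the family of values indexed by $S$.

Given strings $a=(a_k)_{k\in I}$ and a list $Y$ of strings, $\mathit{parse}(a,Y)$ builds a table from terms to strings. It starts with $k\mapsto a_k$. Suppose that a string in $Y$, or a ciphertext entry of the table, decrypts under the entry for $k$ to a well-formed plaintext of some $t\in\mathcal T$ with key $k$. Then the parser enters $t$ and its components, without overwriting existing entries. It continues until nothing changes.

The *adversary* is an efficient randomized interactive algorithm. It receives $[S_0]$ and all transmissions. In each round it delivers a pair $(y,z)$ to each honest agent. The agent accepts $y$ if $y$ is a constant, or if $y$ is the entry of a ciphertext term when it parses its previously accepted strings together with $y$. Otherwise it accepts $\mathit{nil}$. The string $z$ is *junk*: it is stored, but the protocol does not act on it. (The adversary can copy a rejected $y$ into $z$.)

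Agents build their outgoing messages from their tables, sending $\mathit{nil}$ if this is impossible or the history is unforeseen. Each transmitted ciphertext has a header giving its shape.

An *execution* consists of $\kappa$, the valuation, the coins, the accepted strings, and the junk. The *view* of honest agent $i$ at time $m$ consists of $\kappa$, $[I_i]$, and its coins, accepted strings, and junk through round $m$. The eavesdropper's view consists of $\kappa$ and the honest transmissions so far.

A valuation is *clean* if distinct ciphertext terms have distinct values and no $[t]$ decrypts under a name other than $\mathit{key}(t)$. A *forgery for* $S\subseteq\mathcal T$ is a string that decrypts under some name but is not the value of a term in $S$. Induction on the steps of the parser gives the following.

> **(P)** If the valuation is clean and $Y$ contains no forgery for $S$, then $\mathit{parse}([I],Y)$ is the table $u\mapsto[u]$ on $\mathit{an}(I,S')$, where $S'=\{t\in S:[t]\in Y\}$.

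An execution *follows* $r$ if its valuation is clean, its coins are those of $r$, and its accepted strings are the values of the messages accepted in $r$. By (P), the agents then transmit the values of the messages sent in $r$, and each agent can compute its history from its view.

It remains to say what an efficient agent knows. An *event* is a set of executions decided by an efficient deterministic algorithm. Events form a Boolean algebra $\mathcal B$. Those decided from $i$'s view at time $m$ form a subalgebra $\mathcal B_{i,m}$, whose members we call *tests*. An event is *negligible* if it has negligible probability under every adversary. We write $r$ for the event that the execution follows $r$.

The runs of the *real system* $\mathcal I^{\rm real}$ are the ultrafilters $w$ of $\mathcal B$ that contain no negligible event. The local state of $i$ at time $m$ is $w\cap\mathcal B_{i,m}$. By Lemma 4 below, when the cipher is secure each $w$ contains exactly one event $r$, which we take as $r(w)$.

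Intuitively, a run settles every efficient question consistently, and in such a way that nothing negligible happens. An agent's state consists of the answers it can compute. We use one standard fact about ultrafilters.

> **(U)** A nonempty family that is closed under finite intersections and disjoint from an ideal extends to an ultrafilter disjoint from that ideal.

Say that one event *implies* another if their difference is negligible. The next result shows that knowledge has the meaning a cryptographer would expect. It does not depend on the form of the protocol. An event $F$ is said to hold in $w$ if $F\in w$.

**Proposition 1.** *A run $w$ satisfies $K_{i_1}\cdots K_{i_d}F$ at time $m$ iff there are tests $T_j\in\mathcal B_{i_j,m}$ such that $T_1\in w$, each $T_j$ with $j<d$ implies $T_{j+1}$, and $T_d$ implies $F$.*

*Proof.* A test that lies in a run lies in every run that its owner cannot distinguish from it, and runs are closed under implication. This proves sufficiency.

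For necessity, use induction on $d$. Let $\mathcal N$ consist of the events that imply the first test of some such chain for $i_2,\dots,i_d$ (or imply $F$, if $d=1$). This is an ideal, since chains can be united term by term, and it contains the negligible events. If $w\cap\mathcal B_{i_1,m}$ were disjoint from $\mathcal N$, then (U) would give a run $w'\sim_{i_1,m}w$ disjoint from $\mathcal N$. By induction, $w'$ would falsify $K_{i_2}\cdots K_{i_d}F$. So some test in $w\cap\mathcal B_{i_1,m}$ lies in $\mathcal N$, and it starts the required chain. ∎

## 3 Interpreting Polynomial-Time Knowledge

### 3.1 Definition of Disjunctive Evidence

By showing an agent a ciphertext that the agent can read, the adversary proves that the ciphertext was sent. By committing to it earlier, the adversary can also prove by when it was sent. We collect these facts in the *record*
$$\mathit{rec}_i(r,m)=\{(t,l): 1\le l\le m,\ t\in S_l(r)\cap\mathit{an}(I_i,S_m(r))\}.$$
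Write $r\preceq_{i,m}r'$ if $h_i(r,m)=h_i(r',m)$ and $\mathit{rec}_i(r,m)\subseteq\mathit{rec}_i(r',m)$.

A run of the system $\mathcal I^\vee$ consists of a symbolic run $r$ and, for each agent $i$ and time $m$, a set $U_{i,m}\subseteq R$ such that

1. $r\in U_{i,m}$, and all members of $U_{i,m}$ give $i$ the same history at time $m$;
2. $U_{i,m}$ is closed upward under $\preceq_{i,m}$;
3. $U_{i,m+1}\subseteq U_{i,m}$ for $m<N$.

The local state of $i$ at time $m$ is $(U_{i,0},\dots,U_{i,m})$.

Showing an agent several ciphertexts proves a conjunction of facts in its record. Given the agent's history, an upward-closed set is a disjunction of such conjunctions, with one disjunct for the record of each of its members. Thus $\mathcal I^\vee$ is the Dolev-Yao system in which the adversary may, in every round, privately prove a true disjunction to each honest agent. Note that $U_{i,0}=R$. The eavesdropper's records are empty, so $U_{0,m}$ is just the set of runs with her history.

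To show that a real adversary has this power, we need the following.

**Assumption A.** The following exist, with security against efficient algorithms.

1. *Indistinguishability obfuscation.* There is an efficient randomized map $\mathcal O$ from circuits to equivalent circuits, such that obfuscations of equivalent circuits of equal size are indistinguishable.
2. *Non-interactive witness-indistinguishable (NIWI) proofs* for circuit satisfiability. They are perfectly complete and perfectly sound, and proofs made from different witnesses for one statement are indistinguishable.
3. A fixed sequence of prime-order groups, with unique encodings and efficient operations, in which discrete logarithms are hard.

Constructions of the first two are given in [19] and [17]. We use only polynomial security.

**Theorem 2.** *Suppose that Assumption A holds. For every closed protocol and every secure binding cipher, there is a map $\theta$ from the runs of $\mathcal I^{\rm real}$ onto the runs of $\mathcal I^\vee$ such that, for all $w$, $m$, and $\varphi$,*
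$$(\mathcal I^{\rm real},w,m)\models\varphi\quad\text{iff}\quad(\mathcal I^\vee,\theta(w),m)\models\varphi .$$

We prove this in the next three subsections, with the protocol and cipher fixed.

### 3.2 What the Adversary Cannot Prove

We begin with a hybrid argument in the style of Abadi and Rogaway [1].

**Lemma 3.**

*(a) The valuation is clean with overwhelming probability. Moreover, there is a superpolynomial $s$ such that, for every $S\subseteq\mathcal T$, circuits of size $s(\kappa)$ that are given $[S]$ output a list containing a forgery for $S$ with only negligible probability.*

*(b) If $X=\mathit{an}(I,S)$, then $([X],[S\setminus X])$ is indistinguishable from $[X]$ followed by independent uniform strings of the appropriate lengths.*

*Proof.* We start with (b). Go through the names outside $X$ in decreasing order. *Replace* each such name $k$ by giving every term with key $k$ an independent uniform value. Terms whose keys have not been replaced are still evaluated by encrypting the values of their components.

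To reduce the step for $k$ to the security of the cipher, sample all other names and use the oracle to encrypt under $k$. By tagging, different terms give different queries. We must check that the values of $X\cup S$ can be computed without using $[k]$ as a plaintext.

Suppose not. Then there is a sequence $u_0,\dots,u_l=k$ with $u_0\in X\cup S$, in which each $u_{j+1}$ is a component of $u_j$ and the keys of $u_0,\dots,u_{l-1}$ have not been replaced. Since there are no key cycles, these keys come after $k$, so they belong to $X$. The closure condition then puts $u_0,\dots,u_l$ in $X$, contradicting $k\notin X$.

Every term of $S\setminus X$ has its key outside $X$. So in the last hybrid these terms have uniform values, independent of the values of $X$. The latter remain indistinguishable from the true $[X]$. This proves (b).

For (a), use the same hybrids with $X=\emptyset$ and $S=\mathcal T$. Regard a string as decrypting under a replaced name only if it is the value of a term with that key. The reduction checks this by comparison and, for other strings, by its decryption oracle. In the last hybrid, an unclean valuation requires a collision among uniform strings, and a forgery requires guessing one. Both have negligible probability for polynomial-size circuits.

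Let $\delta_c(\kappa)$ be the best forging probability for circuits of size $\kappa^c$, over all $S$. Each $\delta_c$ is negligible. Choose $c(\kappa)\to\infty$ so slowly that $\delta_{c(\kappa)}(\kappa)\le\kappa^{-c(\kappa)}$ for large $\kappa$, and take $s=\kappa^{c(\kappa)}$. ∎

We next separate the adversary's control of the run from its choice of junk. Fix $r$. A *strategy* $J$ is an efficient randomized algorithm with memory that, in round $m$, receives $[S_m(r)]$ and outputs junk for each honest agent. The experiment $\mathrm{Exp}(r,J)$ produces an execution by sampling a valuation, taking the coins and accepted messages from $r$, and taking the junk from $J$.

**Lemma 4.**

*(a) The event that the execution follows no symbolic run is negligible.*

*(b) An event $F\cap r$ is non-negligible iff $F$ has non-negligible probability in $\mathrm{Exp}(r,J)$ for some $J$.*

*Proof.* (a) Suppose that the valuation is clean, and that the execution agrees with $r$ through the transmissions of round $m$. The adversary has seen only $[S_m(r)]$ and constants. By (P), unless it delivers a forgery for $S_m(r)$, each agent accepts a message allowed by the symbolic rules. There are finitely many pairs $(r,m)$, so Lemma 3(a) applies.

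(b) Given an adversary, let $J$ run it on the transmissions prescribed by $r$ and output its junk. Use the same valuation and adversary coins in both settings. Whenever the real execution follows $r$, it equals the execution of the experiment. This proves one direction.

Conversely, given $J$, let the adversary assume that the run is $r$. It identifies the transmissions and makes deliveries accordingly, and takes its junk from $J$. The agents' coins agree with $r$ with a constant positive probability, independently of the valuation and of $J$'s coins. If they agree and the valuation is clean, the execution follows $r$ and equals that of the experiment. ∎

The next lemma says that junk can prove nothing beyond an upward-closed property of the record.

**Lemma 5.** *If $r\preceq_{i,m}r'$, $T\in\mathcal B_{i,m}$, and $T\cap r$ is non-negligible, then so is $T\cap r'$.*

*Proof.* Choose $J$ such that $T$ has non-negligible probability in $\mathrm{Exp}(r,J)$.

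If $i=0$, Lemma 3(b) with $I=\emptyset$ shows that $i$'s view is indistinguishable from a distribution determined by her history. The same holds for $r'$, which has the same history, so we are done by Lemma 4(b).

Suppose that $i$ is honest, and let $X=\mathit{an}(I_i,S_m(r))$. Apart from the junk, $i$'s view is determined by its history and $[X]$. By Lemma 3(b), the probability of $T$ changes negligibly if $J$ is given uniform strings in place of $[S_m(r)\setminus X]$.

A strategy $J'$ for $r'$ can reproduce this modified experiment. It samples the uniform strings itself. In round $l\le m$ it must also supply $J$ with $[t]$ for each $t\in S_l(r)\cap X$. It has these values, because $(t,l)\in\mathit{rec}_i(r,m)\subseteq\mathit{rec}_i(r',m)$. Since the histories agree, $i$'s view in $\mathrm{Exp}(r',J')$ has exactly the modified distribution. Now apply Lemma 4(b). ∎

For a run $w$ of $\mathcal I^{\rm real}$, define
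$$P_{i,m}(w)=\{r: T\cap r\text{ is non-negligible for all }T\in w\cap\mathcal B_{i,m}\},$$
and let $\theta(w)=(r(w),(P_{i,m}(w))_{i,m})$.

This is a run of $\mathcal I^\vee$. We have $r(w)\in P_{i,m}(w)$ because $T\cap r(w)\in w$. The members of $P_{i,m}(w)$ share a history because $i$ can test its history. Upward closure is Lemma 5. Finally, the sets decrease because $\mathcal B_{i,m}\subseteq\mathcal B_{i,m+1}$.

### 3.3 What the Adversary Can Prove

We need commitments that are hiding for efficient algorithms, but can be opened by force in less time than it takes to forge a ciphertext. The bound $s$ of Lemma 3 may be barely superpolynomial, so we tune the commitment to it.

**Lemma 6.** *Under Assumption A(3), for every superpolynomial $s'$ there is an efficient, non-interactive, perfectly binding, computationally hiding commitment scheme in which a circuit of size $2s'+\mathrm{poly}(\kappa)$ extracts the committed bit from every valid commitment.*

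*Proof.* Let $g$ generate the group, of order $p$, and let $L=\lfloor\log_2p\rfloor$. For $b\le L$, let $H(b)$ be the least size of a circuit that computes $x$ from $g^x$ for all $0\le x<2^b$.

The function $H(L)$ is superpolynomial, since this interval covers at least half the group. For a fixed polynomial $q$, we have $H(0)\le q$ and $H(b+1)\le2H(b)+q$: try both halves of the interval and check the answer. Take the least $b$ with $H(b)\ge\min(s',H(L))$. Then $H(b)$ is superpolynomial and at most $2s'+q$.

We claim that $x\mapsto g^x$ is one-way on $[0,2^b)$. Suppose that a polynomial-size circuit inverts a fraction $\delta\ge1/\mathrm{poly}(\kappa)$ of this interval for infinitely many $\kappa$. For each $x$ in the interval, a uniform integer shift $d\in(-2^b,2^b)$ puts $x+d$ in the inverted set with probability at least $\delta/2$. By a union bound, some list of $\lceil2(b+1)/\delta\rceil$ shifts works for all $x$. Trying these shifts and checking the answers bounds $H(b)$ by a polynomial infinitely often, a contradiction.

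Commit to a bit $\beta$ by $(g^x,u,\langle u,x\rangle\oplus\beta)$, for uniform $x,u\in\{0,1\}^b$, with $b$ given as advice. This is perfectly binding. It is hiding by the Goldreich-Levin theorem [16], which says that $\langle u,x\rangle$ is a hard-core bit of any one-way function. The circuit of size $H(b)$ extracts $\beta$. ∎

We use this scheme with $s'=\sqrt s$, and commit to strings bit by bit.

**Lemma 7.** *Let $j$ be honest, and let $U_0,\dots,U_N$ be $j$'s sets in some run of $\mathcal I^\vee$. There are a strategy $Z$ that sends junk only to $j$, and tests $V_m\in\mathcal B_{j,m}$, with the following properties.*

*(a) If $r\in U_m$, then $V_m$ holds with overwhelming probability in $\mathrm{Exp}(r,Z)$.*

*(b) If $r\notin U_m$, then $V_m\cap r$ is negligible.*

*(c) If $r,r'\in U_m$, then $j$'s views at time $m$ in $\mathrm{Exp}(r,Z)$ and $\mathrm{Exp}(r',Z)$ are indistinguishable.*

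*Proof.* Since $U_0=R$, we let $V_0$ be the trivial test and assume that $m\ge1$.

Given strings $a=(a_k)_{k\in I_j}$ and lists $Y_1,\dots,Y_m$, let $\tau=\mathit{parse}(a,Y_1\cup\dots\cup Y_m)$ and
$$\mathit{Rec}(a,Y_1,\dots,Y_m)=\{(t,l):t\in\mathcal T,\ \tau(t)\text{ is defined and lies in }Y_l\}.$$
Given commitments $c^0_l,c^1_l$ for $l\le m$, let $\Sigma_m(a)$ be the following NP statement.

> For some $\beta\in\{0,1\}$, the commitments $c^\beta_1,\dots,c^\beta_m$ open to lists $Y_1,\dots,Y_m$ such that $\mathit{Rec}(a,Y_1,\dots,Y_m)\supseteq\mathit{rec}_j(r^*,m)$ for some $r^*\in U_m$.

In round $m$, the strategy $Z$ pads the list $[S_m(r)]$ to a fixed length and commits to it twice, independently, obtaining $c^0_m$ and $c^1_m$. It sends these commitments together with $\mathcal O(Q_m)$. On input $a$, the circuit $Q_m$ does the following.

1. It outputs $\bot$ unless $\mathrm{Enc}_{a_k}(0^\kappa)=[\{0\}_k]$ for every $k\in I_j$.
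2. It runs the NIWI prover on $\Sigma_m(a)$, using $\beta=0$, the hard-wired openings of $c^0_1,\dots,c^0_m$, and hard-wired random coins. It outputs the proof.

All circuits, including those introduced below, are padded to a common size independent of $r$.

The test $V_m$ checks that $j$'s history is the one shared by $U_m$, and that the junk has the right format. It then runs the circuit received in round $m$ on $[I_j]$, and verifies the output as a proof of $\Sigma_m([I_j])$.

(a) By (P), when the valuation is clean, the lists $[S_l(r)]$ give $\mathit{Rec}=\mathit{rec}_j(r,m)$ on input $[I_j]$. So $Q_m$ has a valid witness, with $r^*=r$.

(b) We may assume that $r$ has the history shared by $U_m$, since otherwise $V_m\cap r$ is empty. By Lemma 4(b), it suffices to consider $\mathrm{Exp}(r,J)$ for an arbitrary $J$.

Apply the extractor to the commitments delivered in round $l$, obtaining lists $Y^0_l$ and $Y^1_l$. These are computed from $[S_l(r)]$ by a circuit of size $\sqrt s\cdot\mathrm{poly}(\kappa)$, which is at most $s$ for large $\kappa$. By Lemma 3(a), with overwhelming probability the valuation is clean and, for all $l\le m$, neither list contains a forgery for $S_l(r)$.

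Suppose that this is so and that $V_m$ holds. By perfect soundness, $\Sigma_m([I_j])$ is true for some $\beta$ and $r^*$. By perfect binding, the opened lists are the $Y^\beta_l$. They contain no forgery for $S_m(r)$, so by (P) the table $\tau$ gives true values on a subset of $\mathit{an}(I_j,S_m(r))$. If $\tau(t)=[t]$ lies in $Y^\beta_l$, then $t\in S_l(r)$, for otherwise $[t]$ would be a forgery for $S_l(r)$. Hence
$$\mathit{rec}_j(r^*,m)\subseteq\mathit{Rec}([I_j],Y^\beta_1,\dots,Y^\beta_m)\subseteq\mathit{rec}_j(r,m).$$
Thus $r^*\preceq_{j,m}r$, so $r\in U_m$, a contradiction.

(c) Fix a clean valuation in which each $[k]$, for $k\in I_j$, is determined by $[\{0\}_k]$. All but a negligible fraction of valuations are of this kind. Since our primitives are secure against algorithms with advice, the bounds below hold uniformly over these valuations.

Apart from the junk, the two views are identical. Only the input $a=[I_j]$ passes step 1 of $Q_l$. So $Q_l$ is equivalent to a circuit that performs step 1 and then outputs a hard-wired proof $\pi_l$ of $\Sigma_l([I_j])$. By the security of $\mathcal O$, we may substitute these circuits for all $l\le m$, in both experiments.

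It now suffices to compare the commitments and the proofs $\pi_1,\dots,\pi_m$. For each $l\le m$ we have $r,r'\in U_l$, so by the argument for (a), the lists of either run give a witness. Starting from the experiment for $r$, make four changes.

1. Let the $c^1_l$ commit to the lists of $r'$.
2. Make the proofs with $\beta=1$.
3. Let the $c^0_l$ commit to the lists of $r'$.
4. Make the proofs with $\beta=0$.

Changes 1 and 3 are undetectable by hiding, since the proofs do not use the openings being changed. Changes 2 and 4 are undetectable by witness indistinguishability. The result is the experiment for $r'$. ∎

### 3.4 Evaluating the Interpretation

Nested formulas require more than realizing each knowledge state separately. We must be able to keep one agent's real local state fixed, whatever junk it contains, while prescribing what all the other agents know.

**Lemma 8.** *Let $w$ be a run of $\mathcal I^{\rm real}$, and let $\sigma=(r,(U_{j,l}))$ be a run of $\mathcal I^\vee$ with $\sigma\sim_{i,m}\theta(w)$. There is a run $w'\sim_{i,m}w$ such that $r(w')=r$ and $P_{j,l}(w')=U_{j,l}$ for all $j\ne i$ and all $l$.*

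*Proof.* For each honest $j\ne i$, let $Z_j$ and $V_{j,l}$ be given by Lemma 7 for the sets $U_{j,l}$. Let $\mathcal J$ be the class of strategies that serve each such $j$ by an independent copy of $Z_j$. If $i$ is honest, its junk is unrestricted.

Let $\mathcal N$ be the ideal of events that have negligible probability in $\mathrm{Exp}(r,J)$ for all $J\in\mathcal J$. By Lemma 4(b), it contains all negligible events. It also contains the complement of $r$, by Lemma 3(a), and the complement of each $V_{j,l}$, by Lemma 7(a).

Let $T\in w\cap\mathcal B_{i,m}$. Since $r\in U_{i,m}=P_{i,m}(w)$, the test $T$ has non-negligible probability in some $\mathrm{Exp}(r,J)$. Replacing the junk sent to the other agents does not affect $i$'s view, so we may take $J\in\mathcal J$. Thus $T\notin\mathcal N$.

By (U), $w\cap\mathcal B_{i,m}$ extends to an ultrafilter $w'$ disjoint from $\mathcal N$. It is a run, it satisfies $w'\sim_{i,m}w$, and it contains $r$ and every $V_{j,l}$.

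Let $j\ne i$ be honest. Lemma 7(b) gives $P_{j,l}(w')\subseteq U_{j,l}$. For the reverse inclusion, let $r'\in U_{j,l}$ and $T\in w'\cap\mathcal B_{j,l}$. Since $T\notin\mathcal N$, it has non-negligible probability in $\mathrm{Exp}(r,J)$ for some $J\in\mathcal J$. Agent $j$'s view there is distributed as in $\mathrm{Exp}(r,Z_j)$. By Lemma 7(c), $T$ has non-negligible probability in $\mathrm{Exp}(r',Z_j)$. By Lemma 4(b), $T\cap r'$ is non-negligible. Hence $r'\in P_{j,l}(w')$.

For $j=0$ there is nothing to prove, since the eavesdropper's sets in a run of $\mathcal I^\vee$ are determined by its symbolic run. ∎

*Proof of Theorem 2.* Write $w\equiv_m\sigma$ if $\theta(w)$ and $\sigma$ have the same symbolic run and the same sets at all times $l\le m$. This relation has two properties.

- If $w\equiv_m\sigma$ and $w'\sim_{i,m}w$, then $\theta(w')\sim_{i,m}\sigma$ and $w'\equiv_m\theta(w')$. This holds because $i$'s local state at time $m$ determines $P_{i,l}$ for $l\le m$.
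- If $w\equiv_m\sigma$ and $\sigma'\sim_{i,m}\sigma$, then there is a $w'\sim_{i,m}w$ with $w'\equiv_m\sigma'$. Lemma 8 supplies $w'$ and matches the sets of the other agents. Agent $i$'s sets up to time $m$ match because its local state is unchanged.

We show by induction on $\varphi$ that $w\equiv_m\sigma$ implies agreement on $\varphi$ at time $m$. Primitive propositions and Boolean connectives are immediate. The two properties handle $K_i$, and applying them along finite paths handles $C_G$. For the past operators, note that $w\equiv_m\sigma$ implies $w\equiv_l\sigma$ for $l\le m$.

Finally, $\mathcal I^{\rm real}$ has a run, by (U), and all runs of $\mathcal I^\vee$ look alike to the eavesdropper at time $0$. Lemma 8 with $i=0$ and $m=0$ therefore shows that $\theta$ is onto. ∎

The system $\mathcal I^\vee$ is finite, can be computed from the protocol, and does not mention the cipher. So, under the hypotheses of the theorem, validity in the real system is decidable and independent of the cipher.

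Call a formula *positive* if it is built from primitive propositions using $\wedge$, $\vee$, $K_i$, $C_G$, $\ominus$, $\boxminus$, and the dual of $\boxminus$. Primitive propositions are closed under complement, so positive formulas include BAN-style goals of the form $p\Rightarrow K_iK_jq$.

**Corollary 9.** *Under the hypotheses of Theorem 2, a positive formula is valid in $\mathcal I^{\rm real}$ iff it is valid in $\mathcal I^{\rm sym}$. The "if" direction needs only that the cipher be secure.*

*Proof.* If $w\sim_{i,m}w'$, then $r(w)$ and $r(w')$ give $i$ the same history. By induction, a positive formula true at $(r(w),m)$ is true at $(w,m)$.

Conversely, $\mathcal I^{\rm sym}$ is isomorphic to the subsystem of $\mathcal I^\vee$ in which every $U_{i,m}$ contains all runs with the given history. Positive formulas remain true when other runs are deleted. Now apply Theorem 2. ∎

### 3.5 Subtleties in the Ideal Cipher

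We return to the voting example. Agents $A$ and $B$ share a name $k$. There is one round. According to her coins, $A$ sends $\mathit{nil}$, $t_1=\{1\}_k$, or $t_2=\{2\}_k$, each with positive probability. Agent $B$ tosses no coins and sends $\mathit{nil}$. Let $p_b$ say that $A$ has sent $t_b$, and let $\psi$ be
$$K_B(p_1\vee p_2)\Rightarrow K_Bp_1\vee K_Bp_2 .$$

In the *ideal version* of this protocol, encryption under $k$ is a random function that only the key holders can evaluate. That is, the values $c_0,c_1,c_2$ of $\{0\}_k,t_1,t_2$ are independent uniform strings of length at least $\kappa$. Both $A$ and $B$ are given all three, and the adversary is given $c_0$. We define the system as in Section 2.2, but with no computational limit on adversaries, events, or tests. In particular, the adversary is not confined to Dolev-Yao operations.

**Theorem 10.** *The formula $\psi$ is valid in the ideal version of the protocol. Under Assumption A, it is not valid in $\mathcal I^{\rm real}$ for any secure binding cipher.*

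*Proof.* Let $U$ be the set of symbolic runs in which $A$ votes and $B$ accepts $\mathit{nil}$. It is closed upward under $\preceq_{B,1}$. Each of its members underlies a run of $\mathcal I^\vee$ with $U_{B,1}=U$, and $B$ cannot distinguish these runs. So $\psi$ fails there at time $1$. Theorem 2 gives the second claim.

For the first, suppose that a run $w$ of the ideal system satisfies $K_B(p_1\vee p_2)$. The time must be $1$. If $B$ has accepted $c_b$ for some $b\in\{1,2\}$, then $B$ knows $p_b$, since guessing an unsent value has negligible probability.

Otherwise, Proposition 1, whose proof applies unchanged, gives a test $T\in w$ that implies $p_1\vee p_2$. We may assume that $T$ requires that $B$ accepted neither $c_1$ nor $c_2$. When $T$ holds, $B$'s view is $(c_0,c_1,c_2,v)$, where $v$ consists of the junk and the accepted string, which is a constant or $c_0$. The adversary can compute $v$ from its own view, by replacing any other delivered string with $\mathit{nil}$. Let
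$$\nu=2^{-\kappa}+\sup_f\Pr[T(c_0,c_1,c_2,f(c_0))],$$
where $f$ ranges over all ways of choosing such a $v$ from $c_0$. The function $\nu$ is negligible, because an adversary can use a nearly optimal $f$ for each $\kappa$ when $A$ is silent.

For a fresh uniform $c_2'$, define
$$\alpha(c_0,c_1,v)=\Pr_{c_2'}[T(c_0,c_1,c_2',v)].$$
Split $T$ into the tests $T_1=T\cap\{\alpha\ge\sqrt\nu\}$ and $T_2=T\cap\{\alpha<\sqrt\nu\}$.

If $A$ sends $t_1$, then $c_2$ is independent of $(c_0,c_1,v)$, so $T_2$ has probability at most $\sqrt\nu$. If $A$ sends $t_2$, then $(c_1,c_2')$ is independent of $(c_0,v)$, so the expectation of $\alpha$ is at most $\nu$. By Markov's inequality, $T_1$ then has probability at most $\sqrt\nu$.

Thus $T_1$ implies $p_1$ and $T_2$ implies $p_2$. The ultrafilter $w$ contains one of these tests, so $B$ knows $p_1$ or knows $p_2$. ∎

The failure can be stated without ultrafilters. By Lemma 7, there is an efficient test that no efficient adversary can make Bob pass when Alice is silent, except with negligible probability. Yet one adversary makes him pass with overwhelming probability when she votes, and his views for the two votes are indistinguishable, although he holds the key.

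## 4 Related Work

The closest work is that of HMP [18], from which we take the question, the distinction between terms and strings, deterministic encryption with a uniqueness property, and the aim of retaining the standard knowledge operator. Theorem 10 does not count against their general framework, since $\mathcal I^\vee$ is itself an ordinary interpreted system. It shows that taking the encryption function to be uniformly random validates too many formulas.

Abadi and Tuttle [2] and Cohen and Dam [11] give other symbolic semantics for knowledge about ciphertexts. Resource-bounded knowledge goes back to Moses [24] and to Halpern, Moses, and Tuttle [15], whose idea of knowledge as an efficient test underlies Proposition 1. Passing from an algebra of tests to its ultrafilters is the usual Stone construction. Krajíček [22] builds Boolean-valued models from efficient random variables in a related spirit.

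Computational soundness has been proved for passive indistinguishability [1], for trace properties [23], and for observational equivalence [12]. Lemmas 3 and 4(a) adapt the standard arguments, and the "if" direction of Corollary 9 is essentially a consequence of trace soundness. These results do not determine which states of partial knowledge an attacker can induce in an honest key holder. That is what Lemmas 5, 7, and 8 supply, and it is where the symbolic and real systems differ.

Uninstantiability results begin with Canetti, Goldreich, and Halevi [8]. Black [4] treats the ideal cipher, and Brzuska, Farshim, and Mittelbach [6] use obfuscation for this purpose. The ideal half of Theorem 10 resamples an unused ciphertext. This is the non-committing behavior behind Nielsen's separation [25], which requires more plaintext than key. Our separating protocol sends one ciphertext and never treats a string as a program.

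Proving possession of an authentication tag to its key holder is the basis of keyed-verification credentials, which Chase, Meiklejohn, and Zaverucha [10] build from specially designed algebraic MACs. Lemma 7 gives witness-indistinguishable proofs of this kind for every secure binding cipher. Its ingredients have precedents. Obfuscation has been combined with NIWI proofs in [5, 20, 21], and committing twice is a standard device of Feige and Shamir. Opening commitments by force is complexity leveraging [9], used with NIWI proofs by Barak and Pass [3]. Lemma 6 lets us use it without subexponential assumptions.

## 5 Conclusion

For closed protocols and secure binding ciphers, under Assumption A, polynomial-time knowledge has an exact finite description. The Dolev-Yao adversary lacks just one ability, that of proving a disjunction. Ordinary symbolic analysis is exact for the validity of positive goals. Claims that one piece of knowledge cannot be had without another should instead be checked in $\mathcal I^\vee$.

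Several parts of HMP's framework remain outside the theorem. We have not treated probability operators, quantification over strings, or an agent's knowledge of its own future knowledge. Nor have we treated the active adversary's knowledge of the junk it creates. The most interesting extension is to protocols that encrypt strings chosen by the adversary. Such a string can carry evidence to several agents at once, so one agent may know what evidence another has seen. Lemma 8 relies on varying each agent's evidence separately, and we do not know whether a finite description survives without that independence.
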